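# Exact almost sure rates for Monte Carlo methods with improper target distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regeneration and ratio estimators of Athreya and Roy are strongly consistent for integrals with respect to a possibly improper distribution. We determine how fast they converge along the sample path, as a function of the run length $n$. Let $w$ be nondecreasing, with $w(t)/t^\gamma$ nonincreasing for some $\gamma$, and assume that the centered excursion sums are not identically zero. We find the almost sure value of $\limsup_n w(n)|\text{error}_n|$, and necessary and sufficient conditions for it to be finite, under any one of three assumptions: a second moment for the maximal centered sum within an excursion, a heavy tail for the excursion length, or a monotonicity condition on $w$. The last two allow infinite variance, and the first and last allow any excursion length. Under the second moment assumption, we show that some such $w$ gives a finite positive limit superior if and only if the excursion length $\tau$ satisfies $\liminf_t tP(\tau>t)/E\min(\tau,t)=0$. Applications to algorithms based on random walks are given.

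**AMS subject classifications:** Primary 65C05, 60F15; secondary 60K05, 60G50.

**Keywords and phrases:** Improper distribution, integral test, law of the iterated logarithm, null recurrence, ratio limit theorem, regenerative sequence.

## 1. Introduction

Let $\pi$ be a measure on a space $S$, possibly of infinite total mass, and let $f$ be $\pi$-integrable. Suppose that $\lambda=\int f\,d\pi$ is to be estimated by simulation. Athreya and Roy [1] proposed running a regenerative sequence $\{X_n\}_{n\ge0}$ whose occupation measure is $\pi$. Let $N_n$ be the number of regenerations up to time $n$, and let $g$ be integrable with $\int g\,d\pi\neq0$. Their main result [1, Theorem 1] is that, with probability one,

$$
\hat\lambda_n=\frac{\sum_{j=0}^n f(X_j)}{N_n}\to\lambda,\qquad
\hat R_n=\frac{\sum_{j=0}^n f(X_j)}{\sum_{j=0}^n g(X_j)}\to\rho:=\frac{\int f\,d\pi}{\int g\,d\pi}. \tag{1.1}
$$

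They left the rate of convergence open.

Later work treats the error at a fixed large time. Confidence intervals under second moment conditions appear in [2]. A central limit theorem and bootstrap methods under regular variation appear in [12], and Bernstein inequalities for excursions of finite mean length in [3].

For the behavior along the whole path, Touati [18] and Chen [4] proved laws of the iterated logarithm (LIL) for Harris recurrent chains with a *random* normalization. Chen [5, 6] obtained limit laws with deterministic normalization for single additive functionals. Neither kind of result identifies the rate in (1.1) in terms of the computing effort $n$. In the null recurrent case $N_n$ fluctuates widely, and one must decide how often it is unusually small *while* the numerator is unusually large. Bounding the two separately gives only upper bounds, with an extra iterated logarithm.

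In this paper we compute $\limsup_n w(n)|\hat\lambda_n-\lambda|$ and $\limsup_n w(n)|\hat R_n-\rho|$ for deterministic rate functions $w$ (Definition 1). We assume that the centered excursion sums are nondegenerate and that one of the conditions (R1)–(R3) of Section 2 holds. Theorem 1 then gives the exact value, finite or infinite. The dependence between the length of an excursion and its sum is arbitrary, and no regular variation is needed. The choice $w\equiv1$ gives back (1.1).

The closest result is for iid sampling. There our constant is, up to the form of truncation, the one in Einmahl and Li [9, Theorem 3]; see that paper for its history. We follow their Gaussian comparison scheme. The new part is the treatment of the random clock, which produces two further conditions. For the simple random walk and Brownian motion, strong approximations as in [8] offer another route to statements like those of Section 3. An unpublished manuscript of Khoshnevisan on the rate in the ratio ergodic theorem, which we have not been able to consult, may also overlap with such special cases.

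Section 2 states the results. Section 3 applies them to the algorithms of [1], and Section 4 gives further examples. Section 5 has concluding remarks. Technical lemmas are in Appendix A and the proofs of the results in Appendix B.

## 2. Rates of convergence for regenerative sequences

Let $0=T_0<T_1<\cdots$ be the regeneration times and $\tau_k=T_k-T_{k-1}$. The excursions $(\tau_k;X_{T_{k-1}},\dots,X_{T_k-1})$, $k\ge1$, are iid, and $\pi(A)=E\sum_{j<T_1}I_A(X_j)$. Also $N_n=k$ for $T_k\le n<T_{k+1}$.

The two estimators are treated together. For $0\le j<\tau_k$ put

$$
Y_k(j)=\sum_{i=0}^j f(X_{T_{k-1}+i})-\lambda\qquad\text{or}\qquad Y_k(j)=\sum_{i=0}^j(f-\rho g)(X_{T_{k-1}+i}),
$$

for the regeneration and the ratio estimator respectively. Let

$$
\xi_k=Y_k(\tau_k-1),\qquad M_k=\max_{0\le j<\tau_k}|Y_k(j)|,\qquad S_k=\xi_1+\dots+\xi_k .
$$

We drop the subscript for a generic excursion. Then $E\xi=0$, $|\xi|\le M$ and $EM<\infty$. **Throughout we assume that $P(\xi\ne0)>0$.**

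**Definition 1.** A *rate function* is a nondecreasing $w:[1,\infty)\to(0,\infty)$ such that, for some $\gamma\geq 1$, $w(\theta t)\le\theta^\gamma w(t)$ for all $\theta,t\ge1$.

Values of $w$ on a bounded interval do not matter, so in examples we specify $w(t)$ for large $t$ only. The quantity to be found is

$$
L=\limsup_{n} w(n)|\hat\lambda_n-\lambda|\qquad\text{or}\qquad L=\Big|\int g\,d\pi\Big|\,\limsup_{n} w(n)|\hat R_n-\rho|,
$$

respectively. Define

$$
m(t)=\frac{t}{E(\tau\wedge t)},\qquad a_k=\max\{t\geq 1:m(t)=k\},\qquad c_k=\frac{k}{w(a_k)} .
$$

The function $m$ is continuous, nondecreasing and unbounded, and $m(1)=1$. By Erickson's inequality [11], $m(n)\le1+EN_n\le2m(n)$. Thus $a_k$ is a typical time needed for $k$ regenerations. Next let

$$
G(t)=E\big[(w(t)|\xi|\wedge m(t))^2\big],\qquad J(t)=\int_0^{m(t)}\min\{1,\,uP(w(t)M>u)\}\,du,\qquad \Psi=G+J,
$$

$$
v_k=\frac{G(a_k)}{k}=kE\Big[\Big(\frac{|\xi|}{c_k}\wedge1\Big)^2\Big],\qquad
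\Lambda=\sup\Big\{x\ge0:\sum_{k\geq 1}\frac1k\exp\Big(-\frac{x^2}{2v_k}\Big)=\infty\Big\}.
$$

We say that **(R)** holds if *at least one* of the following does.

- **(R1)** $EM^2<\infty$.
- **(R2)** $\liminf_{t\to\infty}m(t)P(\tau>t)>0$.
- **(R3)** $w(t)/m(t)^\beta$ is eventually nonincreasing for some $\beta<1$.

By Karamata's theorem, (R2) holds when $P(\tau>t)$ is regularly varying with index in $(-1,0]$. In particular it holds under the hypothesis of [1, Theorem 2]. Condition (R3) can be met for every law of the excursions.

**Theorem 1.** *Let $w$ be a rate function and assume (R). Consider the conditions*

- **(C1)** $E\Psi(\tau)<\infty$,
- **(C2)** $\sum_kP(M>c_k)<\infty$,
- **(C3)** $EW<\infty$, *where* $W=\max_{0\le j<\tau}w(j+1)|Y(j)|$.

*If all three hold, then $L=\Lambda$ almost surely. Otherwise $L=\infty$ almost surely.*

The proof is in Appendix B. Each condition controls one source of error. Condition (C1) concerns a long excursion, during which the estimator keeps an earlier error while $w(n)$ grows. Condition (C2) concerns one excursion with a large sum, and (C3) an excursion that is both long and large. What remains is the Gaussian fluctuation measured by $\Lambda$.

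**Remark 1.** For $w\equiv1$, (R3) holds and $c_k=k$. Since $EM<\infty$, (C2) and (C3) hold and $\sum_kE[(M/k\wedge1)^2]<\infty$. The latter gives $\Lambda=0$ and, by (A.2) and Lemma 1(i), also (C1). So Theorem 1 contains (1.1) in the nondegenerate case.

**Remark 2.** The theorem also holds for delayed regenerative sequences. Given the initial segment, the delay shifts time by a constant and changes the constant $b$ in (A.1) below. The proof works for every $b$.

With a second moment, the three conditions reduce to one. Write $\sigma^2=E\xi^2$.

**Corollary 1.** *Suppose that $EM^2<\infty$, let $w$ be a rate function, and put*

$$
\Lambda_1=\sup\Big\{x\ge0:\sum_k\frac1k\exp\Big(-\frac{x^2k}{2w(a_k)^2}\Big)=\infty\Big\}.
$$

*Then, almost surely, $L=\sigma\Lambda_1$ if $Ew(\tau)^2<\infty$, and $L=\infty$ otherwise.*

With heavy tailed excursion lengths, the theorem becomes an integral test.

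**Corollary 2.** *Suppose that (R2) holds and let $w$ be a rate function. Then $L=0$ a.s. if (C1) and (C3) hold, and $L=\infty$ a.s. otherwise. If also $EM^2<\infty$, then $L=0$ a.s. if and only if $Ew(\tau)^2<\infty$.*

The next result says when the LIL keeps its classical form, and when there is any exact rate. Let $\ell(u)=\log\log(u+e^e)$.

**Corollary 3.** *Suppose that $EM^2<\infty$.*

*(i) Let $w=\{m/(2\ell(m))\}^{1/2}$. Then $L=\sigma$ a.s. if $E[m(\tau)/\ell(m(\tau))]<\infty$, and $L=\infty$ a.s. otherwise.*

*(ii) There is a rate function with $0<L<\infty$ a.s. if and only if*

$$
\liminf_{t\to\infty}\frac{tP(\tau>t)}{E(\tau\wedge t)}=0 .
$$

## 3. Algorithms based on random walks

Let $\{Q_n\}$ be the simple symmetric random walk on $\mathbb Z$ started at $0$, regenerating at its returns to $0$. We absorb the density of the target into $f$.

In Algorithm I of [1], $X_n=Q_n$ and $\pi$ is counting measure. Put $\bar f(z)=|f(z)|$.

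In Algorithm III, given the walk, the $X_n$ are independent and uniform on the unit cube centered at $\zeta(Q_n)$, where $\zeta:\mathbb Z\to\mathbb Z^d$ is a bijection. Here $\pi$ is Lebesgue measure. We assume $f\in L^2(\mathbb R^d)$ and let $\bar f(z)$ be the integral of $|f|$ over the cube at $\zeta(z)$.

In both cases suppose that

$$
\sum_{r\ge1}\Big(\sum_{|z|\ge r}\bar f(z)\Big)^2<\infty. \tag{3.1}
$$

An excursion visits each site once on average. Starting from $z\ne0$, the expected number of visits to $z'$ before hitting $0$ is at most $2\min(|z|,|z'|)$. By the Markov property, $E(\sum_{1\le j<\tau}\bar f(Q_j))^2$ is therefore at most four times the series (3.1). The randomization in Algorithm III adds at most $\int f^2$ to the second moment of $\sum_{j<\tau}|f(X_j)|$. Hence $EM^2<\infty$.

Since $P(\tau=2n)\asymp n^{-3/2}$, (R2) holds. Corollary 2 gives, when $\sigma>0$,

$$
\limsup_n w(n)|\hat\lambda_n-\lambda|=0\ \text{ or }\ \infty\quad\text{a.s., according as}\quad\sum_n\frac{w(n)^2}{n^{3/2}}<\infty\ \text{ or }=\infty .
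$$

Counting the visit to $0$ at time zero in $N_n$, as in [1], only changes $b$ and does not affect this test. In particular, the error is

$$
o\big(n^{-1/4}(\log n)^{1/2}(\log\log n)^{\theta}\big)\quad\text{a.s.}
$$

for every $\theta>1/2$. For $\theta=1/2$ it exceeds every multiple of this quantity infinitely often. This applies to the estimate of $\sum_{z\ge1}z^{-2}$ in [1, Section 4.1].

Next consider the planar version of Algorithm II. This is the ratio estimator for the walk with steps uniform on $[-1/2,1/2]^2$, with $g$ the indicator of that square. Let $f$ be bounded with bounded support, and let $\sigma>0$.

For $B=[-1/4,1/4]^2$ the transition density equals one on $B\times B$. So the walk, which is recurrent, regenerates at each time $n$ with $X_{n-1},X_n\in B$. By the local limit theorem this has probability of order $1/n$, and Erickson's inequality gives $m(t)\asymp\log t$. For a large fixed $A$ and large $t$,

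$$
AtP(\tau>t)\ge E(\tau\wedge At)-E(\tau\wedge t)\ge t/\log t,
$$

so (R2) holds.

From every point of a bounded set, a regeneration occurs within a fixed number of steps with probability bounded below. The number of visits to such a set in one excursion thus has a geometric tail, and $EM^2<\infty$. Now use Corollary 2, Lemma 1(i) and $\log a_k\asymp k$. The error is $o((\log n)^{-1/2}(\log\log n)^\theta)$ a.s. for $\theta>1/2$, and it is a.s. not $O((\log n)^{-1/2}(\log\log n)^{1/2})$.

## 4. Examples

**Example 1 (an exact rate for an improper target).** Let $EM^2<\infty$ and $P(\tau>t)\sim1/(t\log t)$. Then $\pi(S)=E\tau=\infty$ and $m(t)\sim t/\log\log t$. The expectation in Corollary 3(i) is finite, because $\int^\infty dt/\{t\log t(\log\log t)^2\}<\infty$. Hence

$$
\limsup_n\frac{\sqrt n\,|\hat\lambda_n-\lambda|}{\log\log n}=\sqrt2\,\sigma\quad\text{a.s.}
$$

If instead $P(\tau>t)\sim1/t$, that expectation is infinite and the classical form of the LIL fails.

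**Example 2 (infinite variance).** Let $P(\tau>t)\asymp t^{-\alpha}$ with $0<\alpha<1$. Let $w(t)=t^\theta$ with $0<\theta<\alpha/2$, and put $p=\alpha/(\alpha-\theta)\in(1,2)$. Then $c_k\asymp k^{1/p}$, and

$$
L=0\ \text{a.s.}\quad\Longleftrightarrow\quad EM^p<\infty\ \text{ and }\ EW<\infty .
$$

Necessity follows from (C2) and (C3). For sufficiency, $EM^p<\infty$ gives $\sum_kE[(M/c_k\wedge1)^2]<\infty$. This implies (C1) by (A.2) and Lemma 1(i), and Corollary 2 applies.

The condition on $W$ cannot be omitted. Let $S=\mathbb R$ and $f(x)=x$. Let each excursion equal $0$ until its last step, where it takes the value $\xi=\pm\tau^{\alpha-\theta}/\log(e\tau)$ with an independent fair sign. Then $EM^p<\infty$ but $EW=E[\tau^\alpha/\log(e\tau)]=\infty$, so $L=\infty$. If $\xi$ has the same law but is independent of $\tau$, then $EW<\infty$ and $L=0$. So the rate is not determined by the marginal laws of $\tau$ and $M$.

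## 5. Concluding remarks

Under (R), Theorem 1 replaces the consistency statement (1.1) by the exact almost sure rate. We make no claim when (R1), (R2) and (R3) all fail, or when $\xi=0$ a.s. As in [1], the excursions are assumed iid. For a Harris chain with only a multistep minorization, the results apply to a skeleton that has a recurrent atom after splitting. Extending them to the one-dependent blocks of the full chain is a matter for further research.

# Appendices

## Appendix A: Some technical results

Constants $C$ may depend on the excursion law, on $w$ and on fixed parameters such as $\epsilon$ and $\delta$. They do not depend on $i,k,l$ or $t$. Let $\mathbb D=\{1,2,4,\dots\}$, and let $[z]_y=\max\{-y,\min\{z,y\}\}$.

Put $D_n=S_k+Y_{k+1}(n-T_k)$ for $T_k\le n<T_{k+1}$. Then $\hat\lambda_n-\lambda=(D_n+\lambda)/N_n$ in the first case, and $\hat R_n-\rho=D_n/\sum_{j\le n}g(X_j)$ in the second. Applying (1.1) to $g$, we get in both cases

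$$
L=\limsup_n w(n)|D_n+b|/N_n, \tag{A.1}
$$

with $b=\lambda$ or $b=0$. By the Hewitt–Savage law, $L$ is a.s. constant.

Since $1/m(t)=E(\tau/t\wedge1)$, we have $P(\tau>t)\le1/m(t)$ and $m(\theta t)\le\theta m(t)$ for $\theta\ge1$. Also $m(t)>k$ if and only if $t>a_k$. Multiplying both $w(t)$ and $m(t)$ by $A\ge1$ multiplies $G(t)$ and $J(t)$ by at most $A^2$. Hence $G$ and $J$ are nondecreasing, and

$$
G(\theta t)\le\theta^{2\gamma}G(t),\qquad J(\theta t)\le\theta^{2\gamma}J(t),\qquad\Psi(t)\le2E[(w(t)M\wedge m(t))^2]. \tag{A.2}
$$

The sequence $c_k/k$ is nonincreasing and $kv_k$ is nondecreasing. In particular $v_i\ge v_k/2$ for $k\le i\le2k$, so

$$
\Lambda<\infty\quad\text{implies}\quad v_k\to0. \tag{A.3}
$$

Let $\Delta_k=\max_{0\le n<T_k}|D_n|$. Then

$$
\max_{i\le k}|S_i|\le\Delta_k,\qquad\max_{i\le k}M_i\le2\Delta_k,\qquad\Delta_k\le\max_{i\le k}|S_i|+\max_{i\le k}M_i. \tag{A.4}
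$$

We use two published inequalities for independent random variables $Z_1,\dots,Z_k$. Write $Z^*=\max_{j\le k}|Z_1+\dots+Z_j|$.

- *Hoffmann-Jørgensen* [13, Proposition 6.7]. For $y>0$, $P(Z^*>4y)\le P(Z^*>y)^2+P(\max_i|Z_i|>y)$.
- *Sakhanenko* [16] (see also [17]). Let $s>2$, $EZ_i=0$ and $E|Z_i|^s<\infty$. On a suitable space there are independent centered normal variables $Z_i'$ with $\operatorname{Var}Z_i'=\operatorname{Var}Z_i$ such that $E\max_{j\le k}|\sum_{i\le j}(Z_i-Z_i')|^s\le C_s\sum_iE|Z_i|^s$. Here $C_s$ depends only on $s$.

**Lemma 1.** *(i) Let $F\ge0$ be nondecreasing. If $\sum_kF(a_k)/k^2<\infty$, then $EF(\tau)<\infty$. Under (R2) the converse holds.*

*(ii) Under (R2) and (C1), we have $\sum_kv_k/k<\infty$, $\Lambda=0$, and $\sum_kP(M>\epsilon c_k)<\infty$ for every $\epsilon>0$.*

*Proof.* (i) Let $d_k=F(a_{k+1})-F(a_k)$. Then

$$
\sum_kd_kP(\tau>a_{k+1})\le EF(\tau)\le F(a_1)+\sum_kd_kP(\tau>a_k).
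$$

We have $P(\tau>a_k)\le1/k$, with a lower bound of the same order under (R2). Finally, $\sum_k d_k/k$ and $\sum_k F(a_k)/k^2$ converge together, by changing the order of summation.

(ii) By (i), $\sum_k\Psi(a_k)/k^2<\infty$. So $\sum_k v_k/k<\infty$, and $\Lambda=0$ because $e^{-x^2/(2v)}\le2v/x^2$. By monotonicity, $J(a_k)/k\to0$. For $\epsilon\le1$, integration over $[\epsilon k/2,\epsilon k]$ gives

$$
J(a_k)\ge(\epsilon k/2)\min\{1,(\epsilon k/2)P(M>\epsilon c_k)\}.
$$

Hence $P(M>\epsilon c_k)\le4J(a_k)/(\epsilon k)^2$ for large $k$, which is summable. □

**Lemma 2.** *Suppose that $V=\sup_kv_k<\infty$.*

*(i) We have $\Psi\le Cm$, $w^2\le CG$ and $c_k\ge\sqrt k/C$.*

*(ii) Assume also (R), (C1), and $\sum_kP(M>Kc_k)<\infty$ for some $K$. Then $Ew(\tau)^2<\infty$, and for all $\epsilon>0$ and some $s>2$,*

$$
\sum_kP(M>\epsilon c_k)<\infty,\qquad\sum_kE[(|\xi|/c_k\wedge1)^s]<\infty. \tag{A.5}
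$$

*Moreover, $h(t):=w(t)E(|\xi|-m(t)/w(t))_+\to0$ as $t\to\infty$.*

*Proof.* (i) With $k=\lceil m(t)\rceil$ we have $G(t)\le G(a_k)\le2Vm(t)$, and clearly $J\le m$. Choose $\eta\in(0,1)$ with $P(|\xi|>\eta)\ge\eta$. Then $G\ge\eta^3(w\wedge m)^2$. Since $m\to\infty$, it follows that $w<m$ eventually. So $w^2\le CG$, and hence $w^2\le Cm$. At $t=a_k$ this gives the bound on $c_k$.

(ii) The first claim follows from (i) and (C1). Under (R2), (A.5) follows from Lemma 1(ii). In the other two cases it suffices to show that $\sum_kE[(M/c_k\wedge1)^s]<\infty$ for some $s>2$.

Under (R1), take $s=3$. By (i), the series is at most $C(1+EM^2)$.

Under (R3), $c_k/k^{1-\beta}$ is nondecreasing for $k\ge k_0$, say. Let $\nu$ be the first $k\ge k_0$ with $M\le Kc_k$, so that $E\nu<\infty$. For $k\ge\nu$ we have $M/c_k\le K(\nu/k)^{1-\beta}$. If $s(1-\beta)>1$, then $\sum_k(M/c_k\wedge1)^s\le C\nu$, as required.

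Finally, let $u>m(t)$ and $k=\lceil u\rceil$. Then $a_k\ge t$ and $u\ge k/2$, so $u/w(t)\ge c_k/2$. Hence

$$
h(t)=\int_{m(t)}^\infty P(w(t)|\xi|>u)\,du\le\sum_{k\ge m(t)}P(M>c_k/2)\to0. \qquad □
$$

The next two lemmas are truncated forms of the Hsu–Robbins–Erdős theorem [10] and of its last exit time version [7]. The second inequality in Lemma 3(i) is a form of Pruitt's inequality [15].

**Lemma 3.** *(i) For $y>0$,*

$$
P(\Delta_k>y)\ge\tfrac12\min\{1,kP(M>2y)\},\qquad P(\Delta_k\le y)\le\frac{24}{kE[(|\xi|/y\wedge1)^2]} .
$$

*(ii) For $K\ge1$ there is a $C$ such that, for all $t\geq 1$,*

$$
\min\{m(t),\Psi(t)\}\le C\Big(1+\sum_{k\in\mathbb D,\ k<m(t)}kP(w(t)\Delta_k>Kk)\Big).
$$

*Proof.* (i) The first bound follows from (A.4) and $1-(1-p)^k\ge\frac12\min\{1,kp\}$.

For the second, let $\xi_i'=[\xi_i]_{3y}$, with mean $\mu$ and partial sums $S_i'$. Let $\nu=k\wedge\min\{i:|S_i|>y\}$. Then $S'_i=S_i\in[-y,y]$ for $i<\nu$, and $|S_\nu'|\le4y$. Wald's identity gives $|\mu|E\nu\le4y$. Also

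$$
16y^2\ge E(S_\nu')^2=E\sum_{i\le\nu}\big(2\mu S_{i-1}'+E\xi'^2\big)\ge E\nu\,\big(E\xi'^2-2y|\mu|\big).
$$

So $E\nu\,E\xi'^2\le24y^2$. Now use $E\nu\ge kP(\Delta_k\le y)$.

(ii) Write $m=m(t)$ and $x=w(t)/K$, and let $\Sigma$ be the sum in the statement. Put

$$
G^*(u)=E[(x|\xi|\wedge u)^2]=2\int_0^uzP(x|\xi|>z)\,dz,\qquad J^*=\int_0^m\min\{1,uP(xM>u)\}\,du .
$$

Then $\Psi(t)\le K^2(G^*(m)+J^*)$. On $[2k,4k]$ the integrand of $J^*$ is at most $8P(x\Delta_k>k)$, by (i). Hence $J^*\le2+16\Sigma$.

Let $k_1$ be the smallest element of $\mathbb D$ such that $G^*(k)<48k$ for all $k\in\mathbb D\cap[k_1,m)$. If $k_1>1$, then $k=k_1/2$ satisfies $k<m$ and $G^*(k)\ge48k$. By (i), $P(x\Delta_k>k)\ge1/2$ for this $k$. Thus $k_1\le1+4\Sigma$ in all cases, and we are done if $k_1\ge m$.

Otherwise, since $G^*(2k)\le4G^*(k)$, we have $u^2P(x|\xi|>u)\le G^*(u)\le192u$ on $[k_1,m]$. On that interval, therefore,

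$$
uP(x|\xi|>u)\le192\min\{1,uP(xM>u)\}.
$$

This gives $G^*(m)\le48k_1+384J^*$. □

**Lemma 4.** *Let $0<\delta<1$ and $t\ge1$. Let $\tilde P$ be a law under which the excursions are iid, each with density at most $2$ relative to its law under $P$. Put $\xi'=[\xi]_{m(t)/w(t)}$, and suppose that $w(t)|\tilde E\xi'|\le\delta/8$. Then*

$$
\sum_{1\le i\le m(t)}\tilde P\big(w(t)\Delta_k>\delta k\text{ for some }k\in[i,m(t)]\big)\le C\Psi(t),
$$

*where $C$ depends only on $\delta$.*

*Proof.* Write $x=w(t)$ and $m=m(t)$. Grouping the indices $k$ into the blocks $[r,2r)$ bounds the left side by

$$
\sum_{r\in\mathbb D,\ r\le m}2r\,\tilde P(x\Delta_{2r}>\delta r).
$$

Let $Z_i=x(\xi_i'-\tilde E\xi')$, so that $\tilde EZ^2\le2G(t)$. By (A.4), the event $x\Delta_{2r}>\delta r$ implies one of the following three events.

(a) $x\max_{i\le2r}M_i>\delta r/2$. Its probability is at most $\min\{1,4rP(xM>\delta r/2)\}$. Multiplied by $2r$, this is at most $C\int_{\delta r/4}^{\delta r/2}\min\{1,uP(xM>u)\}\,du$. The total contribution is at most $CJ(t)$.

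(b) $x|\xi_i|>m$ for some $i\le2r$. The total contribution is at most $Cm^2P(x|\xi|>m)\le CG(t)$.

(c) $\max_{j\le2r}|Z_1+\dots+Z_j|>\delta r/4$. By the inequalities of Hoffmann-Jørgensen and Kolmogorov, its probability is at most

$$
2r\tilde P(|Z|>\delta r/16)+\min\{1,512\,\tilde EZ^2/(\delta^2r)\}^2 .
$$

Now $\sum_{r\in\mathbb D}r^2\tilde P(|Z|>\delta r/16)\le C\tilde EZ^2$, and $\sum_{r\in\mathbb D}r\min\{1,y/r\}^2\le4y$ for $y\geq 0$. The total contribution is at most $CG(t)$. □

**Lemma 5.** *Assume the hypotheses of Lemma 2(ii), and let $0<\epsilon<x$. There are $\kappa>0$ and $r_k\geq 0$ with $\sum_kr_k/k<\infty$ such that, for all $k$ and both signs,*

$$
P\Big(\max_{i\le k}|S_i|>(x+\epsilon)c_k\Big)\le2e^{-x^2/(2v_k)}+r_k,\qquad
P\big(\pm S_k>(x-\epsilon)c_k\big)\ge\kappa e^{-x^2/(2v_k)}-r_k .
$$

*Proof.* It suffices to consider large $k$. Let $\xi_i'=[\xi_i]_{c_k}$ and $e_k=E[(|\xi|/c_k\wedge1)^s]$. The probability that $\xi_i'\ne\xi_i$ for some $i\le k$ is at most $ke_k$. Also $k|E\xi'|/c_k\le h(a_k)\to0$. The number $v_k'=k\operatorname{Var}(\xi')/c_k^2$ is at most $v_k$. Since $c_k\to\infty$, $E\xi=0$ and $E\xi^2>0$, we have $v_k'/v_k\to1$.

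By Sakhanenko's inequality and Markov's inequality, $(S_i/c_k)_{i\le k}$ can thus be coupled with a centered Gaussian random walk of terminal variance $v_k'$ so that the two stay within $\epsilon/2$ of each other, outside an event of probability at most $r_k=Cke_k$. By (A.5), $\sum_k r_k/k<\infty$.

The first bound now follows from the Gaussian maximal inequality. For the second, use that for each $\theta>1$ the standard normal tail at $z\ge0$ is at least $\kappa_\theta e^{-\theta z^2/2}$. Choose $\theta>1$ with $\theta(x-\epsilon/2)^2<x^2$. □

## Appendix B: Proof of results

Theorem 1 follows from three propositions. In each, $w$ is a rate function and (R) is assumed.

**Proposition 1.** *If (C1)–(C3) hold and $\Lambda<\infty$, then $L\le\Lambda$.*

*Proof.* By (A.3), Lemmas 2 and 5 apply. By (A.5), (C3) and the Borel–Cantelli lemma,

$$
M_{k+1}/c_k\to0,\qquad W_k/k\to0\quad\text{a.s.} \tag{B.1}
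$$

*Step 1: the sums on their own clock.* Fix $x>\Lambda$, $0<\epsilon<x$ and $\theta>1$. Let $p_k=P(\max_{i\le k}|S_i|>(x+\epsilon)c_k)$. By Lemma 5, $\sum_k p_k/k<\infty$.

For large $j$, let $k_j$ minimize $p_k$ over $[\theta^j,\theta^{j+1})$. Then $\sum_jp_{k_j}<\infty$. For $k_{j-1}<k\le k_j$ we have $c_{k_j}\le\theta^2c_k$. Apply the Borel–Cantelli lemma and let $\theta\downarrow1$, $\epsilon\downarrow0$ and $x\downarrow\Lambda$. This gives

$$
\limsup_k\ \max_{i\le k}|S_i|/c_k\le\Lambda\quad\text{a.s.} \tag{B.2}
$$

*Step 2: late regenerations.* Fix $\epsilon\in(0,1)$, and call $k$ *late* if $T_k>(1+\epsilon)a_k$. Put

$$
H_k=w(T_k)\big(|S_{k-1}|+M_{k+1}+|b|\big).
$$

We claim that

$$
k^{-1}H_k\,I(k\text{ is late})\to0\quad\text{a.s.} \tag{B.3}
$$

Let $i(k)$ be the last index of a longest excursion among the first $k$. Each possible value of $\tau$ occurs infinitely often, so $i(k)\to\infty$ a.s. Fix $\delta\in(0,1)$. Let $B_i$ be the event that some late $k$ has $i(k)=i$ and $H_k>4\delta k$. It suffices to prove that $\sum_iP(B_i)<\infty$.

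Condition on excursion $i$, write $t=\tau_i$, and delete this excursion from the sequence. The remaining excursions are iid with the original law. We mark quantities built from them by a superscript $-$. Put $U=\tau/t\wedge1$, so that $EU=1/m(t)$.

Suppose that $k$ is as in the definition of $B_i$, and let $l=\lceil T_k/t\rceil$. Then $a_k<lt/(1+\epsilon)$. Since $k=m(a_k)\le m(t)\max\{1,a_k/t\}$, we obtain

$$
i\le k\le K_l:=\Big\lfloor\min\Big\{m(lt),\ m(t)\Big(1+\frac l{1+\epsilon}\Big)\Big\}\Big\rfloor .
$$

The first $k-1$ remaining excursions have lengths at most $t$, and their total length $T_k-t$ exceeds $(l-2)t$. Hence

$$
\sum_{j\le K_l}U_j^->l-2. \tag{B.4}
$$

By (A.4), $|S_{k-1}|\le|\xi_i|+\Delta_k^-$ and $M_{k+1}=M_k^-\le2\Delta_k^-$. Therefore

$$
w(lt)(|\xi_i|+|b|)>\delta i,\qquad\text{or}\qquad w(lt)\Delta_k^->\delta k\ \text{ for some }k\in[i,K_l]. \tag{B.5}
$$

We separate (B.4) from (B.5) by a change of measure. Under $\tilde P_t$, let the excursions be iid with density $(1+\epsilon)^U/\phi$, where $\phi=E(1+\epsilon)^U$. Since $1\le(1+\epsilon)^U\le1+\epsilon U$, we have $1\le\phi\le1+\epsilon/m(t)$, and the density is at most $2$. For every event $A$ determined by the first $K_l$ excursions,

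$$
P\Big(A,\ \sum_{j\le K_l}U_j>l-2\Big)\le(1+\epsilon)^{2-l}\phi^{K_l}\tilde P_t(A)\le4e\,q^l\,\tilde P_t(A),\qquad q=\frac{e^{\epsilon/(1+\epsilon)}}{1+\epsilon}<1 .
$$

Sum over $l$ and $i$, and average over the deleted excursion. This yields

$$
\sum_iP(B_i)\le4e\sum_{l\ge1}q^l\Big\{\frac{l^\gamma}{\delta}E\big[w(\tau)(|\xi|+|b|)\big]+E\Sigma_l(\tau)\Big\}, \tag{B.6}
$$

where

$$
\Sigma_l(t)=\sum_{1\le i\le m(lt)}\tilde P_t\big(w(lt)\Delta_k>\delta k\text{ for some }k\in[i,m(lt)]\big).
$$

The first expectation in (B.6) is finite, because $w(\tau)|\xi|\le W$ and $Ew(\tau)^2<\infty$.

For the second, let $\xi'=[\xi]_{m(lt)/w(lt)}$. We have $|\tilde E_t\xi'|\le|E\xi'|+\epsilon E(|\xi'|U)$. Since $E\xi=0$ and $EU^2\le1/m(t)$, the Cauchy–Schwarz inequality gives

$$
w(lt)|\tilde E_t\xi'|\le h(lt)+\{G(lt)/m(t)\}^{1/2}.
$$

If both terms on the right are at most $\delta/16$, Lemma 4 gives $\Sigma_l(t)\le C\Psi(lt)$. Otherwise we use $\Sigma_l(t)\le m(lt)$. If the first term exceeds $\delta/16$, then $lt$ is bounded by a constant, and so is $m(lt)$. If the second does, then $m(lt)\le lm(t)\le ClG(lt)$.

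In all cases, (A.2) gives

$$
\Sigma_l(t)\le Cl^{1+2\gamma}(1+\Psi(t)).
$$

So (B.6) is finite by (C1), and (B.3) is proved.

*Step 3: conclusion.* Let $k\ge2$, $T_{k-1}\le n<T_k$ and $j=n-T_{k-1}$. Then $w(n)\le2^\gamma\max\{w(T_{k-1}),w(j+1)\}$, so

$$
w(n)|D_n+b|\le w(T_k)(|S_{k-1}|+|b|)+2^\gamma w(T_{k-1})M_k+2^\gamma W_k .
$$

If $k$ is late, the first term is at most $H_k$. If not, it is at most $(1+\epsilon)^\gamma k(|S_{k-1}|+|b|)/c_k$. If $k-1$ is late, then $w(T_{k-1})M_k\le H_{k-1}$. If not, then $w(T_{k-1})M_k\le(1+\epsilon)^\gamma kM_k/c_{k-1}$.

Since $N_n=k-1$ and $c_k\to\infty$, (B.1)–(B.3) give $L\le(1+\epsilon)^\gamma\Lambda$. Let $\epsilon\downarrow0$. □

**Proposition 2.** *If $L<\infty$, then $\sup_kv_k<\infty$ and (C1)–(C3) hold.*

*Proof.* Let $K_0=L+1$. Almost surely, for all large $n$ and all $n'\ge n$,

$$
w(n)|D_{n'}-D_n|\le w(n')|D_{n'}+b|+w(n)|D_n+b|\le2K_0N_{n'} .
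$$

Take $n=T_{2k}-1\ge T_{2k}-T_k$ and $T_{2k}\le n'<T_{3k}$. With $K=6K_0$, we find that a.s., for large $k$,

$$
w(T_{2k}-T_k)\max_{T_{2k}\le n'<T_{3k}}|D_{n'}-S_{2k}|\le Kk .
$$

The left side depends only on excursions $k+1,\dots,3k$. It has the law of $w(T_k')\Delta_k$, where $T_k'$ is a copy of $T_k$ independent of $\Delta_k$. Apply the second Borel–Cantelli lemma along $k=4^j$ and along $k=2\cdot4^j$. This gives

$$
\sum_{k\in\mathbb D}P\big(w(T_k')\Delta_k>Kk\big)<\infty. \tag{B.7}
$$

*Boundedness of $v_k$.* The sum $\sum_{i\le k}(\tau_i\wedge a_k)$ has mean $a_k$ and second moment at most $2a_k^2$. By the Paley–Zygmund inequality, $P(T_k'\ge a_k/2)\ge1/8$. So (B.7) gives $\sum_{k\in\mathbb D}P(\Delta_k>K'c_k)<\infty$, with $K'=2^\gamma K$.

By Lemma 3(i), $\sum_{k\in\mathbb D}kP(M>2K'c_k)<\infty$, and $v_k\le48K'^2$ for large $k\in\mathbb D$. For $k/2<i\le k$ we have $c_i\ge c_k/2$ and $v_i\le2v_k$. Hence

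$$
\sup_iv_i<\infty,\qquad\sum_iP(M>4K'c_i)<\infty .
$$

*Conditions (C1) and (C2).* Let $I\subset(a_k,\infty)$ be a half line. Since $kP(\tau\in I)\le1$,

$$
P(T_k'\in I)\ge P\big(\max_{i\le k}\tau_i\in I\big)\ge\tfrac12kP(\tau\in I).
$$

Integrating over level sets gives $EF(T_k')\ge\frac12kE[F(\tau);\,k<m(\tau)]$ for every nondecreasing $F\ge0$. Take $F(t)=P(w(t)\Delta_k>Kk)$ and sum over $k\in\mathbb D$. By (B.7) and Lemma 3(ii), $E\min\{m(\tau),\Psi(\tau)\}<\infty$.

Since $\Psi\le Cm$ by Lemma 2(i), (C1) follows. Lemma 2(ii) now applies and gives (C2).

*Condition (C3).* For large $t$ we have $h(t)\le1/16$. So Lemma 4, with $\tilde P=P$ and $\delta=1/2$, shows that

$$
\sum_{k<m(t)}P(w(t)|S_k|>k/2)\le C(1+\Psi(t)).
$$

For bounded $t$ this bound is trivial. As $\tau_{k+1}$ is independent of $S_k$, (C1) gives

$$
\sum_kP\big(\tau_{k+1}>a_k,\ w(\tau_{k+1})|S_k|>k/2\big)<\infty .
$$

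Also $w(\tau_{k+1})=o(k)$ a.s., because $Ew(\tau)<\infty$. So, a.s., for all large $k$ with $\tau_{k+1}>a_k$ and all $0\le j<\tau_{k+1}$,

$$
w(j+1)|Y_{k+1}(j)|\le w(T_k+j)|D_{T_k+j}+b|+w(\tau_{k+1})(|S_k|+|b|)\le(K_0+1)k .
$$

For large $k$ with $\tau_{k+1}\le a_k$, (C2) gives $W_{k+1}\le w(a_k)M_{k+1}\le k$. Thus $W_{k+1}\le(K_0+1)k$ eventually, a.s. The $W_k$ are iid, so $EW<\infty$. □

**Proposition 3.** *If $L<\infty$, then $L\ge\Lambda$.*

*Proof.* By Proposition 2, $V=\sup_k v_k<\infty$, (C1) holds, and Lemma 5 applies. We may assume $\Lambda>0$. Fix $0<x<\Lambda$ and $0<\epsilon<\min\{x,1\}$, so that $\sum_kk^{-1}e^{-x^2/(2v_k)}=\infty$. Let $\kappa$ and $r_k$ be as in Lemma 5.

Put $U_k=\tau/a_k\wedge1$ and $u_k=kEU_k^2$, and note that $kEU_k=1$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and Chernoff's bound give

$$
P\big(T_k<(1-\epsilon)a_k\big)\le e^{-\epsilon^2/(2u_k)}. \tag{B.8}
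$$

Let $\mathcal K=\{k:u_k\le\eta v_k\}$. Since $v_k\le V$, we can choose $\eta>0$ so small that the right side of (B.8) is at most $(\kappa/2)e^{-x^2/(2v_k)}$ on $\mathcal K$.

We show that the indices outside $\mathcal K$ contribute a convergent series. Jensen's inequality for the probability measure $kU_k\,dP$ gives $u_k^{2\gamma}\le kEU_k^{2\gamma+1}$. For $k\notin\mathcal K$, therefore,

$$
k^{-1}e^{-x^2/(2v_k)}\le Ck^{-1}v_k^{2\gamma+2}\le Cv_k^2\,EU_k^{2\gamma+1}.
$$

Fix $\tau=t$. For $k<m(t)$ we have $v_k\le\min\{V,G(t)/k\}$, so

$$
\sum_{k<m(t)}v_k^2\le2VG(t).
$$

For $k\ge m(t)$ we have $t/a_k\le m(t)/k$, and $v_k\le(a_k/t)^{2\gamma}G(t)/k$ by (A.2). So

$$
\sum_{k\ge m(t)}v_k^2(t/a_k)^{2\gamma+1}\le VG(t)\sum_{k\ge m(t)}\frac{m(t)}{k^2}\le2VG(t).
$$

Hence $\sum_kv_k^2EU_k^{2\gamma+1}\le4V\,EG(\tau)<\infty$. It follows that $\sum_{k\in\mathcal K}k^{-1}e^{-x^2/(2v_k)}=\infty$.

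Now define

$$
y_k=\min_{\pm}P\big(\pm S_k>(x-\epsilon)c_k,\ T_k\ge(1-\epsilon)a_k\big).
$$

By Lemma 5 and (B.8), $y_k\ge(\kappa/2)e^{-x^2/(2v_k)}-r_k$ on $\mathcal K$. So $\sum_ky_k/k=\infty$.

Choose a maximizer of $y_k$ in each block $[2^j,2^{j+1})$, and then restrict $j$ to a suitable residue class modulo a large integer. This produces $k_1<k_2<\cdots$ such that

$$
\sum_jy_{k_j}=\infty,\qquad K_{j-1}:=k_1+\dots+k_{j-1}\le\epsilon k_j .
$$

Let $A_j$ be the event that the following two statements hold.

- $T_{K_j}-T_{K_{j-1}}\ge(1-\epsilon)a_{k_j}$.
- $S_{K_j}-S_{K_{j-1}}$ has modulus greater than $(x-\epsilon)c_{k_j}$ and has the sign of $S_{K_{j-1}}+b$, where zero counts as positive.

Given the first $K_{j-1}$ excursions, $A_j$ has probability at least $y_{k_j}$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_j$ occur a.s.

On $A_j$ with $j\ge2$, the time $n=T_{K_j}-1$ satisfies

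$$
n\ge(1-\epsilon)a_{k_j},\qquad N_n\le(1+\epsilon)k_j,\qquad|D_n+b|>(x-\epsilon)c_{k_j}.
$$

Thus $L\ge(1-\epsilon)^\gamma(x-\epsilon)/(1+\epsilon)$. Let $\epsilon\downarrow0$ and $x\uparrow\Lambda$. □

*Proof of Theorem 1.* If one of (C1)–(C3) fails, then $L=\infty$ by Proposition 2. Suppose that all three hold. If $\Lambda<\infty$, Propositions 1 and 3 give $L=\Lambda$. If $\Lambda=\infty$, Proposition 3 rules out $L<\infty$. □

*Proof of Corollary 1.* Suppose first that $L<\infty$. By Proposition 2 and Lemma 2, $Ew(\tau)^2<\infty$ and $c_k\to\infty$. Then $v_k\sim\sigma^2w(a_k)^2/k$, so $L=\Lambda=\sigma\Lambda_1$.

It remains to show that $L<\infty$ when $Ew(\tau)^2<\infty$ and $\Lambda_1<\infty$. Since $v_k\le\sigma^2w(a_k)^2/k$, we have $\Lambda<\infty$. By (A.3) and Lemma 2(i), $c_k\ge\sqrt k/C$, which gives (C2). The bounds $\Psi\le2w^2EM^2$ and $W\le w(\tau)M$ give (C1) and (C3). So $L=\Lambda<\infty$. □

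*Proof of Corollary 2.* By Lemma 1(ii), (C1) implies (C2) and $\Lambda=0$. The first statement thus follows from Theorem 1. If $EM^2<\infty$, then $Ew(\tau)^2<\infty$ implies (C1) and (C3), as in the preceding proof. Its necessity follows from Corollary 1. □

*Proof of Corollary 3.* (i) Here $w$ is a rate function and $k/(2w(a_k)^2)=\ell(k)$. So $\Lambda_1=1$, and Corollary 1 applies.

(ii) If the limit inferior is positive, then (R2) holds and Corollary 2 gives $L\in\{0,\infty\}$.

Suppose that it is zero, and put $p(t)=m(t)E[(\tau/t\wedge1)^2]$. For $A\ge1$, splitting the expectation at $\tau=t$ gives

$$
p(At)\le A^{-1}+Am(t)P(\tau>t).
$$

Hence $\liminf_{t\to\infty}p(t)=0$. For $i\ge3$, choose $t_i$ with $p(t_i)\le2^{-i}$ such that $m_i=m(t_i)$ satisfies $m_{i+1}\ge2m_i$. Define

$$
w(t)^2=\max_{i\ge3}\ \frac{m_i}{\log i}\Big(\frac t{t_i}\wedge1\Big)^2 .
$$

The maximum exists because $m_i\le t_i$. This is a rate function with $\gamma=1$, and $Ew(\tau)^2\le\sum_ip(t_i)<\infty$.

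If $a_k<t_i$, then $a_k/t_i\le k/m_i$. Therefore

$$
\frac{k}{w(a_k)^2}\ge\min_{i\geq 3}\,z_{ik}\log i,\qquad z_{ik}=\max\Big\{\frac k{m_i},\frac{m_i}k\Big\}.
$$

At $x=2$, the series defining $\Lambda_1$ is thus at most

$$
\sum_{i\ge3}i^{-2}\sum_kk^{-1}e^{-2(z_{ik}-1)}\le C\sum_{i\geq 3}i^{-2}<\infty .
$$

On the other hand, $k/w(a_k)^2\le2\log i$ on the disjoint ranges $m_i\le k<2m_i$. At $x=1$ the series is therefore at least $\sum_{i\ge3}1/(4i)=\infty$. So $1\le\Lambda_1\le2$, and Corollary 1 gives $\sigma\le L\le2\sigma$. □
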